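# LOG-DENSITY DECONVOLUTION AT THE LIMITING SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the deconvolution of a density on $[0,1]$ whose logarithm lies in a wavelet ball of the Besov space $B^s_{p,q}$, under ordinary smooth noise of degree $\nu>0$ and Kullback-Leibler loss. For $s<1/p$ the minimax risk is infinite. For $s=1/p$, $0<p\leqslant2$ and $1<q<\infty$, where the log-densities can be unbounded, we determine the minimax risk up to constant factors. If $p\leqslant 4\nu/(2\nu+1)$ and $\nu\neq1/2$, it exceeds the classical rate by a factor $\exp\{(c+o(1))(\log n)^{1-1/q}\}$. We identify the constant $c>0$, which is proportional to the radius of the ball. This locates the exact smoothness at which the rate obtained by Bigot and Van Bellegem ceases to be attainable. The results hold for observations reduced modulo one. They hold for the unreduced observations under a further condition on the noise, which the Laplace and gamma laws satisfy.

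**Keywords:** Deconvolution, Minimax lower bound, Information projection, Kullback-Leibler divergence, Limiting Besov embedding

**AMS classifications:** Primary 62G07; secondary 62C20, 42C40

## 1 Introduction

In density deconvolution, one observes
$$Y_i=X_i+\epsilon_i,\qquad i=1,\ldots,n,$$
where all the $X_i$ and $\epsilon_i$ are independent, the $X_i$ have an unknown density $f$ on $[0,1]$, and the $\epsilon_i$ have a known density $f^\epsilon$. We measure the quality of an estimated density $\hat f$ by the Kullback-Leibler divergence $\Delta(f;\hat f)=\int_0^1f\log(f/\hat f)$. With this loss it is natural to put the smoothness assumption on $g=\log f$.

This point of view was developed by Barron and Sheu (1991), and carried to inverse problems by Koo and Chung (1998), Koo (1999) and Antoniadis and Bigot (2006). The work closest to ours is that of Bigot and Van Bellegem (2006), who combine wavelet thresholding with information projection. For noise of degree $\nu>1/2$, their Theorem 4.2 gives the rate $(\log n/n)^{2s/(2s+2\nu+1)}$ when $g$ lies in a ball of $B^s_{p,p}$ with
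$$\frac1p=\frac12+\frac{s}{2\nu+1}\tag{1.1}$$
and $s>\nu+1/2$. We ask how far the condition on $s$ can be relaxed, by any estimator.

In these papers $g$ is bounded, so that $\Delta$ behaves like the squared $L^2$ distance. Rates for that distance are well understood, see Fan and Koo (2002) and Bigot (2009), or Di Marzio *et al.* (2026) for a recent likelihood method. Johnstone and Paul (2014) found the exact orders in the Gaussian sequence model. Put
$$p_\nu=\frac{4\nu}{2\nu+1}.$$
For $s=1/p$ and $p\leqslant p_\nu$, their rate is $(\log n/n)^{1/(2\nu+1)}$, multiplied by $(\log n)^{(1-p/q)_+}$ if $p=p_\nu$. The radius of the ball affects only the constant. Birgé (2014) treats unbounded densities, for direct observations and $L^2$ loss. We know of no earlier determination of the Kullback-Leibler risk for $s=1/p$, $p\leqslant p_\nu$ and $q>1$, where $g$ need not be bounded.

We use two assumptions. The first is ordinary smoothness in the sense of Fan (1991), imposed on the coefficients $f^\epsilon_\ell=\mathbb Ee^{-2\pi i\ell\epsilon_1}$.

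**Assumption 1.1** *For some $\nu>0$, the numbers $(1+|\ell|)^{\nu}|f^\epsilon_\ell|$, $\ell\in\mathbb Z$, are bounded away from zero and infinity.*

This concerns only the law of $\epsilon_1$ modulo one. It suffices for all our results on the *circular data* $Y_i \bmod 1$, which are all that the estimator of Bigot and Van Bellegem uses. The second assumption extends the lower bounds to the *full data* $Y_i$.

**Assumption 1.2** *The density $f^\epsilon$ is a countable mixture of densities, each supported in an interval of length $1/4$, whose Fourier coefficients are bounded by $C(1+|\ell|)^{-\nu}$ with a common constant $C$.*

Both assumptions hold for Laplace laws ($\nu=2$) and gamma laws of shape $\nu$. To check the second, cut $f^\epsilon$ by a smooth partition of unity made of translates. The finitely many pieces near the origin inherit the decay of the characteristic function. The other pieces, once normalised, have uniformly bounded derivatives of each order.

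We show that the rate of Bigot and Van Bellegem can be attained on the scale (1.1) if and only if $s>1/p_\nu$. Below this value the minimax risk is infinite, and at this value a new rate appears. For Laplace noise the endpoint is $s=5/8$, and the minimax risk over the ball of radius $M$ has the exact order
$$n^{-1/5}(\log n)^{-1/4}\exp\Big\{\tfrac35\,\kappa M\big(\tfrac15\log_2n\big)^{3/8}\Big\},$$
where $\kappa>0$ is a constant of the wavelet basis. This is one case of Theorem 4.1, which gives the exact order for $s=1/p$, all $p\leqslant2$ and all $1<q<\infty$.

The following heuristic explains the extra factor. Where $f$ has height $a$, a perturbation of width $h$ and relative size of order one costs $ah$ in divergence. The density of the observations stays of order one, so the perturbation is undetectable when $na^2h^{2\nu+1}\approx1$. The cost is then $n^{-1/(2\nu+1)}a^{(2\nu-1)/(2\nu+1)}$. Hence peaks are the hardest features to estimate when $\nu>1/2$, and valleys are the hardest when $\nu<1/2$. The possible heights are governed by an exponential inequality of the type of Trudinger (1967) and Moser (1971).

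Section 2 defines the classes and the constant $\kappa$, and Section 3 defines the estimators. The results are stated in Section 4 and proved in Section 5. The appendix contains the analytic lemmas.

## 2 Meyer wavelets and the limiting classes

We identify $[0,1)$ with the circle, on which $|x-y|$ denotes distance. The symbols $\lesssim$ and $\asymp$ hide constants that depend on fixed parameters, but not on $n$, on the resolution levels or on the member of the class. The constants $c,C>0$ may change from line to line, and $n$ is taken large.

Let $(\phi,\psi)$ be a real Meyer scaling function and wavelet in the Schwartz class (Meyer, 1992). For $\lambda=(j,k)$ with $j\geqslant0$ and $0\leqslant k<2^j$, write $|\lambda|=j$ and $x_\lambda=k2^{-j}$, and put
$$\Psi_\lambda(x)=\sum_{l\in\mathbb Z}\psi(2^j(x+l)-k),\qquad \psi_\lambda=2^{j/2}\Psi_\lambda .$$
In sums over $\lambda$, the letter $j$ stands for $|\lambda|$. The $\psi_\lambda$ and the constant $1$ form an orthonormal basis, and $\psi_\lambda$ is a trigonometric polynomial of degree at most $2^{j+1}$. For every $N$ and every integer $r$,
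$$|\Psi_\lambda^{(r)}(x)|\lesssim2^{jr}(1+2^j|x-x_\lambda|)^{-N},\tag{2.1}$$
where negative $r$ refers to antiderivatives of mean zero.

For $g\in L^2$ put
$$\theta_\lambda=\langle g,\psi_\lambda\rangle,\qquad z_\lambda=2^{j/2}\theta_\lambda,\qquad z_j=(z_\lambda)_{|\lambda|=j},\qquad P_ig=\int g+\sum_{|\lambda|<i}z_\lambda\Psi_\lambda .$$
We use the sequence quasi-norm of Bigot and Van Bellegem,
$$\|g\|_{s,p,q}^q=\sum_{j\geqslant0}\big(2^{j(s-1/p)}\|z_j\|_p\big)^q,$$
and we let $F^s_{p,q}(M)$ be the set of densities $f=e^g$ with $\|g\|_{s,p,q}\leqslant M$. For $p\leqslant2$ we have $F^{1/p}_{p,q}(M)\subset F^{1/2}_{2,q}(M)$.

Let $1<q<\infty$ and $q'=q/(q-1)$. Let $p'=p/(p-1)$ if $p>1$, and $p'=\infty$ otherwise. Define $\kappa=\kappa(\psi,p,q)$ by
$$\Lambda(x)=\big\|(\psi(x-k))_{k\in\mathbb Z}\big\|_{p'},\qquad \kappa^{q'}=\lim_{j\to\infty}\frac1j\max_x\sum_{i<j}\Lambda(2^ix)^{q'}.\tag{2.2}$$
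This is a maximal ergodic average for the doubling map (see Jenkinson, 2019). Lemma A.2 shows that $\kappa>0$, and that the largest value of $|P_jg|$ over $F^{1/p}_{p,q}(M)$ is $\kappa Mj^{1/q'}+\mathcal O(1)$. The order $j^{1/q'}$ is classical (Triebel, 2001).

For $\nu\neq1/2$, let $\sigma=\operatorname{sign}(2\nu-1)$, and let $t_n$ be the unique positive solution of
$$2^{(2\nu+1)t}=n\exp\big(2\sigma\kappa Mt^{1/q'}\big).\tag{2.3}$$
Then $t_n\sim(2\nu+1)^{-1}\log_2n$. Put
$$J=\Big\lfloor t_n-\frac{1+2/q'}{q(2\nu+1)}\log_2t_n\Big\rfloor,\qquad m=\lceil J^{1/q}\rceil,\qquad\delta=J^{-1/(qq')},\qquad a=\exp(\kappa MJ^{1/q'}).$$
Since $J^{1/q'}=t_n^{1/q'}+o(1)$, these quantities satisfy
$$na^{2\sigma}\delta^22^{-J(2\nu+1)}\asymp m,\qquad \delta^q\asymp m^{1-q}.\tag{2.4}$$

## 3 Estimation by relaxed information projection

### 3.1 The estimator

For a real trigonometric polynomial $u$ with Fourier coefficients $u_\ell$, put
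$$\mathcal Du(y)=\sum_\ell\overline{u_\ell}\,e^{-2\pi i\ell y}/f^\epsilon_\ell .$$
Then $\mathbb E\,\mathcal Du(Y_1)=\int uf$. We split the sample in two halves. Let $\hat\beta_\lambda$ be the average of $\mathcal D\psi_\lambda(Y_i)$ over the second half. It is unbiased for $\beta_\lambda=\langle f,\psi_\lambda\rangle$.

Let $j_1$ be the largest integer with $2^{j_1}\leqslant n/\log n$. For $\vartheta=(\vartheta_\lambda)_{|\lambda|<j_1}$, write
$$f_\vartheta=\exp\Big(\sum\vartheta_\lambda\psi_\lambda-C(\vartheta)\Big),$$
where $C(\vartheta)$ makes $f_\vartheta$ a density. Fix $\bar q\in(1,\infty)$ and $\bar M>0$, and put $\mathcal F=F^{1/2}_{2,\bar q}(\bar M)$. Our estimator is $\hat f=f_{\hat\theta}$, where $\hat\theta$ minimises
$$C(\vartheta)-\sum_{|\lambda|<j_1}\hat\beta_\lambda\vartheta_\lambda+\sum_{|\lambda|<j_1}\tau_\lambda|\vartheta_\lambda|\qquad\text{subject to }f_\vartheta\in\mathcal F.\tag{3.1}$$
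The criterion is strictly convex and the feasible set is compact and convex, so $\hat\theta$ exists and is unique.

Without the constraint, (3.1) is dual to maximising the entropy among densities whose coefficients lie within $\tau_\lambda$ of $\hat\beta_\lambda$. This relaxation of moment matching is studied by Dudík, Phillips and Schapire (2007).

### 3.2 Choice of the thresholds

With $C_0$ the constant of Lemma A.5 for the class $\mathcal F$, we take
$$\tau_\lambda=C_02^{j\nu}\big(\sqrt{L_\lambda/n}+2^{j/2}L_\lambda/n\big).$$
We use three choices of $L_\lambda$.

- *Universal thresholds:* $L_\lambda=(\nu+1)\log n$.
- *Level thresholds,* as in Delyon and Juditsky (1996): $L_\lambda=1+(2\nu+2)(j-j_*)_+$, where $2^{j_*}\asymp n^{1/(2/p+2\nu+1)}$.
- *Rank thresholds,* for $\nu\neq1/2$. Let $K_i$ be the periodisation of $2^i\phi^2(2^i\cdot)$, which is a density and a trigonometric polynomial of degree at most $2^{i+1}$. For $|\lambda|=j$ and $i=(j-m)_+$, let $\tilde f_\lambda$ be the unbiased estimate of $K_i\star f(x_\lambda)$ obtained by applying $\mathcal D$ and averaging over the first half of the sample. List the indices of level $j$ in decreasing order of $\sigma\tilde f_\lambda$, breaking ties by $k$, and let $\rho_\lambda$ be the rank of $\lambda$. Then
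$$L_\lambda=(\nu+1)(m+|j-J|)+2\log\rho_\lambda .$$

The rank thresholds are lowest near the highest peak, or the deepest valley, of the pilot estimate. In all three cases $1\leqslant L_\lambda\lesssim\log n$, and hence
$$\tau_\lambda^2\asymp2^{2j\nu}L_\lambda/n.\tag{3.2}$$

## 4 Minimax rates of convergence

Throughout, Assumption 1.1 holds. Either the data are circular, or they are full and Assumption 1.2 holds as well. The minimax risk is
$$R_n(F)=\inf_{\hat f}\sup_{f\in F}\mathbb E\Delta(f;\hat f),$$
where the infimum is over all density-valued estimators.

### 4.1 The limiting smoothness

**Theorem 4.1** *Let $0<p\leqslant2$, $1<q<\infty$, $M>0$ and $s=1/p$. Write $R_n=R_n(F^s_{p,q}(M))$.*

*(i) If $p\leqslant p_\nu$ and $\nu\neq1/2$, then*
$$R_n\asymp n^{-\frac1{2\nu+1}}(\log n)^{b}\exp\Big\{\frac{|2\nu-1|}{2\nu+1}\,\kappa M\,t_n^{1/q'}\Big\},$$
*where*
$$b=\frac1q\Big(\frac{1-4\nu/q'}{2\nu+1}+\Big(1-\frac pq\Big)_+\mathbb 1_{\{p=p_\nu\}}\Big).$$

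*(ii) If $\nu=1/2$, so that $p_\nu=1$, then*
$$R_n\asymp\sqrt{\frac{\log n}n}\times\begin{cases}(\log n)^{1/q'}&\text{if }p=1,\\(\log n)^{1/q'^2}&\text{if }p<1.\end{cases}$$

*(iii) If $p>p_\nu$, then $R_n\asymp n^{-2s/(2s+2\nu+1)}$.*

*The estimator (3.1) with $(\bar q,\bar M)=(q,M)$ attains these rates, with rank, universal and level thresholds respectively.*

By (2.3),
$$t_n^{1/q'}=\Big(\frac{\log_2n}{2\nu+1}\Big)^{1/q'}+\mathcal O\big((\log n)^{1-2/q}\big).\tag{4.1}$$
For $q\leqslant2$ one may therefore replace $t_n$ by $(2\nu+1)^{-1}\log_2n$ in (i).

The rate in (i) depends on $M$, so it also depends on the choice of norm. A ball for an equivalent norm, on functions modulo constants, lies between two of our balls. It therefore still carries an extra factor between $\exp\{c(\log n)^{1/q'}\}$ and $\exp\{C(\log n)^{1/q'}\}$.

The rank thresholds depend on $(p,q,M)$. If a logarithmic loss is accepted, upper bounds on $q$ and $M$ suffice.

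**Theorem 4.2** *With universal thresholds, the maximal risk of the estimator (3.1) over $F^{1/p}_{p,q}(M)$ is $\mathcal O(R_n\log n)$, for every $0<p\leqslant2$, $1<q\leqslant\bar q$ and $0<M\leqslant\bar M$.*

### 4.2 The range of validity of the classical rate

**Theorem 4.3** *If $s<1/p$, then $R_n(F^s_{p,q}(M))=\infty$ for all $n$, $q$ and $M>0$.*

*Now let $\nu>1/2$ and $s>0$, let $p$ be given by (1.1), and write $R_n=R_n(F^s_{p,p}(M))$.*

*(a) If $s>1/p_\nu$, then $R_n=\mathcal O\big((\log n/n)^{2s/(2s+2\nu+1)}\big)$.*

*(b) If $s=1/p_\nu$, then*
$$R_n\asymp n^{-\frac{2s}{2s+2\nu+1}}(\log n)^{\frac{1-\nu}{2\nu}}\exp\Big\{\frac{2\nu-1}{2\nu+1}\,\kappa M\Big(\frac{\log_2n}{2\nu+1}\Big)^{\frac{2\nu-1}{4\nu}}\Big\}.$$

*(c) If $s<1/p_\nu$, then $R_n=\infty$.*

Part (a) is what the $L^2$ theory suggests. Part (b) shows that at the endpoint no estimator attains the classical rate, even up to a power of $\log n$.

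## 5 Proof of the theorems

Barron and Sheu (1991) compare $\Delta$ with a quadratic form, at the price of a factor exponential in a supremum norm. Such a factor is not available here. We first prove a comparison with bounded constants and deduce an oracle inequality. The lower bounds then come from perturbing a density that has an extremal peak or valley.

### 5.1 An oracle inequality

For $f=e^g\in\mathcal F$, define
$$W_\lambda=\exp\big(P_jg(x_\lambda)\big),\qquad\|u\|_f^2=\sum_\lambda W_\lambda u_\lambda^2 .$$

**Proposition 5.1** *If the logarithms of $f,f'\in\mathcal F$ have coefficients $\theta,\theta'$, then $\Delta(f;f')\asymp\|\theta-\theta'\|_f^2$.*

PROOF: Let $v=\log(f'/f)$ and $v_0=v-\int v$. We use the inequalities
$$\tfrac12x^2e^{-|x|}\leqslant e^x-1-x\leqslant\tfrac12x^2e^{|x|}.$$
By Lemmas A.4 and A.3,
$$\Delta(f;f')=\int f(e^v-1-v)\gtrsim\int fv^2\gtrsim\|\theta-\theta'\|_f^2 .$$
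The same lemmas give
$$\Delta(f;f')=\log\int fe^{v_0}-\int fv_0\leqslant\int f(e^{v_0}-1-v_0)\lesssim\int fv_0^2\lesssim\|\theta-\theta'\|_f^2.\qquad\square$$

Lemma A.1 gives $W_\lambda\lesssim\exp(Cj^{1-1/\bar q})$. Consequently $\Delta$ is bounded on $\mathcal F\times\mathcal F$, and
$$\sum_{|\lambda|\geqslant j_1}W_\lambda\theta_\lambda^2\leqslant n^{-1+o(1)}.\tag{5.1}$$

For $|\lambda|<j_1$ put $\zeta_\lambda=(|\hat\beta_\lambda-\beta_\lambda|-\tau_\lambda)_+$, and define
$$Q=\sum_{|\lambda|<j_1}\min\Big(\frac{\tau_\lambda^2}{W_\lambda},W_\lambda\theta_\lambda^2\Big)+\sum_{|\lambda|\geqslant j_1}W_\lambda\theta_\lambda^2,$$
$$Z_1=\sum_{|\lambda|<j_1}2^{-j/2}\zeta_\lambda,\qquad Z_2=\sum_{|\lambda|<j_1}\frac{\zeta_\lambda^2}{W_\lambda}.$$

**Proposition 5.2** *For every $f\in\mathcal F$ and every sample, $\Delta(f;\hat f)\lesssim Q+\min(Z_1,Z_2)$.*

PROOF: Let $S=\{\lambda:|\lambda|<j_1,\ W_\lambda|\theta_\lambda|>\tau_\lambda\}$, and put $\theta^S=\theta\mathbb 1_S$ and $u=\hat\theta-\theta^S$. The vector $\theta^S$ is feasible in (3.1), and $\|\theta-\theta^S\|_f^2\leqslant Q$. Also
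$$\Delta(f;f_\vartheta)=\int fg+C(\vartheta)-\sum\beta_\lambda\vartheta_\lambda .$$
The definition of $\hat\theta$ and Proposition 5.1 therefore give
$$\begin{aligned}\Delta(f;\hat f)&\leqslant\Delta(f;f_{\theta^S})+\sum(\hat\beta_\lambda-\beta_\lambda)u_\lambda+\sum\tau_\lambda(|\theta^S_\lambda|-|\hat\theta_\lambda|)\\&\leqslant CQ+2\sum_{\lambda\in S}\tau_\lambda|u_\lambda|+\sum\zeta_\lambda|u_\lambda|.\end{aligned}$$
The sum over $S$ is at most $\sqrt Q\,\|u\|_f$. The last sum is at most $2\bar MZ_1$, and also at most $\sqrt{Z_2}\,\|u\|_f$. Finally, $\|u\|_f\lesssim\sqrt Q+\Delta(f;\hat f)^{1/2}$ by Proposition 5.1. Solving the resulting quadratic inequality proves the claim. □

Condition on the first half of the sample, apply Lemma A.5 with $x=L_\lambda+y$, and integrate over $y>0$. This gives
$$\mathbb E(\zeta_\lambda^r\mid\text{first half})\lesssim(2^{j\nu}/\sqrt n)^re^{-L_\lambda},\qquad r=1,2.\tag{5.2}$$
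With universal thresholds, it follows that $\mathbb EZ_1\lesssim1/n$. We shall also use
$$\min(\tau_\lambda^2/W_\lambda,W_\lambda\theta_\lambda^2)\leqslant\tau_\lambda^{2-r}W_\lambda^{r-1}|\theta_\lambda|^r,\qquad0\leqslant r\leqslant2.\tag{5.3}$$

### 5.2 Proof of Theorem 4.1: upper bounds

The term (5.1) is negligible in all three cases.

**Case (i).** Put $\Gamma=a^\sigma\delta^22^{-J}$. Let $\gamma=(1-p/q)_+$ if $p=p_\nu$, and $\gamma=0$ otherwise. By (2.4),
$$\Gamma\asymp(m/n)^{\frac1{2\nu+1}}\,a^{\frac{|2\nu-1|}{2\nu+1}}\,\delta^{\frac{4\nu}{2\nu+1}},$$
so the announced rate is $\Gamma m^\gamma$.

*Step 1: the distance to the extremal height.* Define
$$d_j(x)=\log a-\sigma P_jg(x),\qquad T_j=\delta^{-q}\sum_{i\geqslant j}\|z_i\|_p^q .$$
Let $y=\delta^qT_j/M^q\in[0,1]$. Lemma A.2 and the weighted arithmetic-geometric mean inequality give
$$\sigma P_jg(x)\leqslant C+(\log a)(j/J)^{1/q'}(1-y)^{1/q}\leqslant C+(\log a)\Big(1+\frac{j-J}{q'J}-\frac yq\Big).$$
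Since $\delta^qJ^{1/q'}=1$, there are $c_1,c_2>0$ such that, for all $j$ and $x$,
$$d_j(x)\geqslant c_1(J-j)J^{-1/q}+c_2T_j-C.\tag{5.4}$$
Put $D_\lambda=d_j(x_\lambda)+C_1(1+(j-J)_+/m)$. For $C_1$ large enough, (5.4) yields
$$D_\lambda\gtrsim1+T_j+|j-J|/m.\tag{5.5}$$

*Step 2: the ranks.* We have $\|K_i\|_2\lesssim2^{i/2}$. By Lemma A.5, there is an event $\Omega$, determined by the first half of the sample and of probability $1-\mathcal O(1/n)$, on which
$$|\tilde f_\lambda-K_i\star f(x_\lambda)|\lesssim2^{i(\nu+1/2)}\sqrt{\log n/n},\qquad i=(j-m)_+,\tag{5.6}$$
for all $|\lambda|<j_1$. We claim that on $\Omega$, for each fixed $\varepsilon>0$,
$$L_\lambda/m\lesssim\exp\{\varepsilon(D_\lambda+(j-J)_+)\}.\tag{5.7}$$

By (5.5), only the term $\log\rho_\lambda$ needs attention. Since $\log\rho_\lambda\lesssim J$, we may assume that
$$D_\lambda+(j-J)_+\leqslant\varepsilon^{-1}\log J.$$
Then $J-j\lesssim m\log J=o(J)$, and $0<i=j-m\leqslant J-m/2$.

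By (2.1), Hölder's inequality and (5.4),
$$|d_i(x)-d_j(x)|\leqslant Cm^{1/q'}\delta T_i^{1/q}\leqslant CT_i^{1/q}\leqslant\tfrac12d_i(x)+C.$$
Hence $-C\leqslant d_i(x_\lambda)\leqslant CD_\lambda\leqslant C\log J$. Lemma A.1(d) gives
$$K_i\star f\asymp a^\sigma e^{-\sigma d_i},$$
and in particular $K_i\star f(x_\lambda)\gtrsim a^\sigma J^{-C}$. By (2.4), the error in (5.6) is $\mathcal O(a^\sigma2^{-m/4}\sqrt J)$, which is less than a quarter of $K_i\star f(x_\lambda)$.

Let $\mu$ be an index of level $j$ with $\rho_\mu\leqslant\rho_\lambda$. The ratio $K_i\star f(x_\mu)/K_i\star f(x_\lambda)$ is then at least $1/2$ if $\sigma=1$, and at most $3/2$ if $\sigma=-1$. In both cases $d_i(x_\mu)\leqslant d_i(x_\lambda)+C$. By Lemma A.1(a), we obtain $d_i\leqslant C_2D_\lambda$ on $[x_\mu,x_\mu+2^{-j})$.

Take $l=J-\lceil C_3mD_\lambda\rceil>0$, with $C_3$ so large that (5.4) gives $d_l\geqslant C_2D_\lambda+1$ everywhere. Then $|P_ig-P_lg|\geqslant1$ on $\rho_\lambda$ disjoint intervals of length $2^{-j}$, so that
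$$\rho_\lambda2^{-j}\leqslant\|P_ig-P_lg\|_2^2\lesssim2^{-\min(i,l)}.$$
Thus $\log\rho_\lambda\lesssim mD_\lambda$, which proves (5.7).

*Step 3: summation.* Take $r\in[p,2]$ strictly on the same side of $1$ as $p_\nu$, and put $\alpha=(\nu+1/2)(p_\nu-r)$. We have $W_\lambda=a^\sigma e^{-\sigma d_j(x_\lambda)}$. By (2.4) and (3.2), the right side of (5.3) is at most a constant times
$$\Gamma\,2^{\alpha(j-J)}(L_\lambda/m)^{1-r/2}e^{-|r-1|d_j(x_\lambda)}|z_\lambda/\delta|^r .$$
Write $s_j=T_j-T_{j+1}=(\|z_j\|_p/\delta)^q$, and let $\varepsilon<|r-1|/2$. By (5.5) and (5.7), the contribution of level $j<j_1$ to $Q$ is, on $\Omega$, at most a constant times
$$\Gamma\,2^{\alpha(j-J)}e^{2\varepsilon(j-J)_+}\,e^{-c|j-J|/m}\,s_j^{r/q}e^{-cT_j}.\tag{5.8}$$
The factor $s_j^{r/q}e^{-cT_j}$ is bounded, because $s_j\leqslant T_j$.

For $j>J$, choose $r>p_\nu$ and $\varepsilon$ small. Then (5.8) decays geometrically and has sum $\mathcal O(\Gamma)$. For $j\leqslant J$ and $p<p_\nu$, a choice $r<p_\nu$ gives the same conclusion.

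For $j\leqslant J$ and $p=p_\nu$, take $r=p$, so that $\alpha=0$. For any $c>0$,
$$\sum_js_je^{-cT_j}\leqslant\int_0^\infty e^{-ct}dt .$$
If $p\geqslant q$, then $s_j^{p/q}e^{-cT_j}\lesssim s_je^{-cT_j/2}$, and the sum of (5.8) is $\mathcal O(\Gamma)$. If $p<q$, Hölder's inequality and $\sum_je^{-c|j-J|/m}\lesssim m$ give $\mathcal O(\Gamma m^{1-p/q})$. Hence $Q\lesssim\Gamma m^\gamma$ on $\Omega$.

*Step 4: the remainder.* Since $\sum_{|\lambda|=j}\rho_\lambda^{-2}\leqslant2$, (5.2) and (2.4) give
$$\mathbb EZ_1\lesssim n^{-1/2}2^{J(\nu-1/2)}e^{-m}\asymp\frac{\Gamma e^{-m}}{\delta\sqrt m}=o(\Gamma).$$
The loss is bounded, so the complement of $\Omega$ contributes $\mathcal O(1/n)$. Proposition 5.2 completes case (i).

**Case (ii).** Here we define $J$ by $2^{-J}\asymp\sqrt{\log n/n}$. The right side of (5.3) is of order
$$2^{-J}(2^{J-j}W_\lambda)^{r-1}|z_\lambda|^r.$$
With $r=1$, Hölder's inequality shows that any $N$ levels contribute $\mathcal O(2^{-J}N^{1/q'})$ to $Q$. Taking all $j_1$ levels settles $p=1$.

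Let $p<1$. By Lemma A.2 there is $N\asymp J^{1/q'}$ such that $|\log_2W_\lambda|\leqslant N$ for all $|\lambda|<j_1$. Use $r=1$ for $|j-J|\leqslant N$, $r=p$ for $j<J-N$, and $r=2$ for $j>J+N$. The two outer ranges give geometric series with sum $\mathcal O(2^{-J})$. Thus $Q\lesssim2^{-J}J^{1/q'^2}$. In both subcases we conclude with $\mathbb EZ_1\lesssim1/n$.

**Case (iii).** Put $\Gamma_*=2^{j_*(2\nu+1)}/n\asymp2^{-2j_*/p}$, which is the announced rate. Lemma A.1(c) and Jensen's inequality show that, for every $r$,
$$\sum_{|\lambda|=j}e^{r|\log W_\lambda|}\lesssim2^j.\tag{5.9}$$
With (5.2), this gives $\mathbb EZ_2\lesssim\Gamma_*$. It also shows that the levels $j\leqslant j_*$ contribute $\mathcal O(\Gamma_*)$ to $Q$.

Consider the level $j=j_*+i$, with $i\geqslant1$. By (5.3) with $r=p$, the indices with $|\log W_\lambda|\leqslant\varepsilon i$ contribute
$$\mathcal O\big(\Gamma_*\,i\,e^{\varepsilon i}2^{-i(\nu+1/2)(p-p_\nu)}\big).$$
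This is summable for small $\varepsilon$. For the other indices we use the bound $\tau_\lambda^2/W_\lambda$. By (5.9), they contribute $\mathcal O(\Gamma_*\,i\,2^{i(2\nu+1)}e^{-r\varepsilon i})$ for every $r$, which is summable for large $r$. □

### 5.3 Proof of Theorem 4.1: lower bounds

One construction covers all cases. The idea of perturbing many levels at once when $p=p_\nu$ comes from the Gaussian theory (Donoho *et al.*, 1997; Johnstone and Paul, 2014).

Write $F=F^{1/p}_{p,q}(M)$. Let $f_0=e^{g_0}\in F$ satisfy $P_{j_0}g_0=g_0$, and let $m\geqslant4$ be an integer. A *block of level $j$* is a union of $2^m$ consecutive dyadic intervals of length $2^{-j}$. Consider finitely many disjoint blocks in $[1/4,3/4]$, all of level at least $j_0$, and let $N_j$ be the number of blocks of level $j$. For the levels in use, suppose that there are numbers $h_j>0$ and $\eta_j\in(0,1]$ such that
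$$f_0\asymp h_j\ \text{ on the blocks of level }j,\qquad nh_j^2\eta_j^22^{-j(2\nu+1)}\lesssim m.\tag{5.10}$$

Fix a nonzero $\chi\in C_c^\infty(0,1)$ whose moments of orders $0,\ldots,\lceil\nu\rceil$ vanish. A configuration $\omega$ selects one dyadic interval in each block. Put
$$f_\omega(x)=f_0(x)+\varepsilon\sum_{(j,k)\text{ selected}}h_j\eta_j\chi(2^jx-k).$$
For small $\varepsilon$, this is a positive density.

**Lemma 5.3** *Let $\tilde p=\min(p,1)$, let $\varepsilon>0$ be a sufficiently small constant, and put $y_i=\|z_i(\log(f_\omega/f_0))\|_p$. For each $r\geqslant\tilde p$,*
$$\sum_iy_i^r\lesssim\varepsilon^r\sum_j\big(N_j^{1/p}\eta_j\big)^r.\tag{5.11}$$
*If all the $f_\omega$ belong to $F$, then*
$$R_n(F)\gtrsim\varepsilon^2\sum_jN_jh_j\eta_j^22^{-j}.\tag{5.12}$$

PROOF: By Lemma A.1(a) and (5.10), $\log(f_\omega/f_0)$ is a sum of functions $\varepsilon\eta_jA_I$, one for each selected interval $I$. Here $A_I$ is supported in $I$, and $|A_I^{(N)}|\lesssim2^{jN}$ for every $N\geqslant0$. We apply (2.1), after $N$ integrations by parts if $i>j$. For $|\mu|=i$ this gives
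$$|z_\mu(A_I)|\lesssim2^{-N(i-j)_+}\,2^i\int_I(1+2^i|x-x_\mu|)^{-N}dx .$$
With $N$ large, it follows that $\|z_i(A_I)\|_{\tilde p}\lesssim2^{-|i-j|}$.

Let $A$ be the sum of the $N_j$ functions $A_I$ of level $j$. Then
$$\|z_i(A)\|_p\lesssim N_j^{1/p}2^{-|i-j|/2}.$$
For $p\leqslant1$ this follows from the subadditivity of $\|\cdot\|_p^p$. For $1<p\leqslant2$, interpolate between $\|z_i(A)\|_1\lesssim N_j2^{-|i-j|}$ and $\|z_i(A)\|_\infty\lesssim\|A\|_\infty\lesssim1$. Therefore
$$y_i^{\tilde p}\lesssim\sum_j\big(\varepsilon2^{-|i-j|/2}N_j^{1/p}\eta_j\big)^{\tilde p},$$
and Young's inequality gives (5.11).

Now let $\omega$ and $\omega'$ differ in a single block, of level $j$, and put $u=f_\omega-f_{\omega'}$. For circular data, the density of an observation is bounded below by Lemma A.5. The $\chi^2$ divergence between the two laws of one observation, and hence their Kullback-Leibler divergence, is thus at most
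$$C\sum_\ell|u_\ell|^2(1+|\ell|)^{-2\nu}\lesssim\varepsilon^2h_j^2\eta_j^22^{-j(2\nu+1)}\lesssim\varepsilon^2m/n.\tag{5.13}$$
The first inequality uses the vanishing moments of $\chi$.

For full data, joint convexity of the divergence allows us to replace the noise by one component of the mixture in Assumption 1.2. After a translation, this component is supported in $[0,1/4]$. The two densities of $Y_1$ then differ only on $[1/4,1]$, where they coincide with their circular versions. So (5.13) holds again.

Give $\omega$ the uniform prior, and condition on the choices outside one block. For small $\varepsilon$, the remaining $2^m$ laws of the sample have pairwise divergences at most $(m\log2)/4$. By Fano's inequality, every guess of the selected interval is wrong with probability at least $1/2$.

On that block, the $2^m$ possible restrictions of $\sqrt{f_\omega}$ have squared $L^2$ distances at least $c\varepsilon^2h_j\eta_j^22^{-j}$. Guessing the one nearest to $\sqrt{\hat f}$ shows that the expected squared error on the block is at least a constant times this quantity. Since $\Delta(f;\hat f)\geqslant\int(\sqrt f-\sqrt{\hat f})^2$, summing over the blocks proves (5.12). □

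**Case (i).** Take $J,m,\delta,a$ as in Section 2, and $j_0=J-\lceil(4\nu+4)m\rceil$. Let $f_0$ and $x_0$ be given by Lemma A.2, at level $j_0$, with sign $\sigma$ and radius $(M^q-\delta^q)^{1/q}$. Then
$$\sigma g_0(x_0)=\log a+\mathcal O(1),\qquad\|z_i(g_0)\|_p\lesssim1/m .$$
By Lemma A.1(a), $f_0\asymp a^\sigma$ within distance $2^{-j_0}$ of $x_0$. Put
$$h_j=a^\sigma,\qquad\eta_j=\delta2^{(j-J)(\nu+1/2)}.$$

If $\gamma=0$, we use a single block, of level $J$. If $\gamma>0$, that is $p=p_\nu<q$, we use
$$N_j=\lfloor2^{2\nu(J-j)}m^{-p/q}\rfloor\ \text{ blocks of each level }J-2m\leqslant j<J-m.$$
Their total length is $\mathcal O(2^{-J+(4\nu+3)m})=o(2^{-j_0})$. They can therefore be placed side by side next to $x_0$, coarsest first. Condition (5.10) follows from (2.4).

In the first case, $N_J^{1/p}\eta_J=\delta$. In the second, $N_j^{1/p}\eta_j\leqslant\delta m^{-1/q}\asymp1/m$ on each of $m$ levels. In both cases, (5.11) and (2.4) give
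$$\sum_iy_i^{\tilde p}\lesssim\varepsilon^{\tilde p}m^{1-\tilde p},\qquad\sum_iy_i^q\lesssim\varepsilon^q\delta^q .$$
We apply, at each level, the inequality
$$(x^{\tilde p}+y^{\tilde p})^{q/\tilde p}\leqslant x^q+C(x^{q-\tilde p}y^{\tilde p}+y^q)$$
with $x=\|z_i(g_0)\|_p$ and $y=y_i$. For small $\varepsilon$, this yields
$$\|\log f_\omega\|_{1/p,p,q}^q\leqslant M^q-\delta^q+C\varepsilon^{\tilde p}\delta^q\leqslant M^q .$$
So (5.12) applies. The single block contributes $\Gamma$ to the sum in (5.12). In the second case, each of the $m$ levels contributes a term of order $\Gamma m^{-p/q}$. Hence $R_n\gtrsim\Gamma m^\gamma$.

In the remaining cases we shall have $\|g_0\|_{1/p,p,q}\leqslant M/2$ and $\sum_j(N_j^{1/p}\eta_j)^q\leqslant1$. Since $\|\cdot\|_{1/p,p,q}^{\tilde p}$ is subadditive, (5.11) then gives $f_\omega\in F$ for small $\varepsilon$.

**Case (ii).** Let $2^{-J}\asymp\sqrt{\log n/n}$. For $p=1$, take $f_0=1$, $h_j=1$ and $m=\lfloor J/10\rfloor$. On the levels $J-2m\leqslant j<J-m$, put
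$$\eta_j=2^{j-J},\qquad N_j=\lfloor2^{J-j}m^{-1/q}\rfloor .$$
The blocks have total length $\mathcal O(2^{5m-J})=o(1)$, and (5.10) holds. Thus $R_n\gtrsim2^{-J}m^{1/q'}$.

For $p<1$, take $f_0$ from Lemma A.2, at level $j_0=\lfloor J/2\rfloor$, with positive sign and radius $M/2$. Let $N=\lfloor cJ^{1/q'}\rfloor$, with $c$ so small that $f_0(x_0)\geqslant4^N$. The minimum of $f_0$ on $[3/8,5/8]$ is at most $4$. For each $1\leqslant i\leqslant N$, this interval therefore contains a point where $f_0=4^i$.

Let $m=\lfloor J/4\rfloor$. At the $i$th point we place one block, with
$$j=J+2i-\lceil q^{-1}\log_2N\rceil,\qquad h_j=4^i,\qquad\eta_j=N^{-1/q}.$$
Its length is $o(2^{-j_0})$, so $f_0=4^i(1+o(1))$ on it, and the blocks are disjoint. Since $h_j\eta_j2^{-j}\asymp2^{-J}$, (5.10) holds. We obtain
$$R_n\gtrsim2^{-J}N^{1/q'}\asymp2^{-J}J^{1/q'^2}.$$

**Case (iii).** Take $f_0=1$ and $m=4$. Use $2^{j_*-5}$ blocks of level $j_*$, with $h_{j_*}=1$ and $\eta_{j_*}=2^{-j_*/p}$. Then (5.10) holds, and $R_n\gtrsim2^{-2j_*/p}$. □

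### 5.4 Proof of Theorem 4.2

Let $Q^0$ be the value of $Q$ for the thresholds $2^{j\nu}/\sqrt n$. This quantity is not random. The thresholds of Section 5.2 all have $L_\lambda\geqslant1$, so the bounds obtained there imply $Q^0\lesssim R_n$. With universal thresholds, $Q\lesssim Q^0\log n$ and $\mathbb EZ_1\lesssim1/n$. Since $F^{1/p}_{p,q}(M)\subset\mathcal F$, Proposition 5.2 gives the result. □

### 5.5 Proof of Theorem 4.3

Let $s<1/p$, and fix $n$. The densities
$$f^\lambda\propto\exp\big(M2^{j(1/p-s)}\Psi_\lambda\big)$$
belong to $F^s_{p,q}(M)$. Let $\psi^*=\max\psi>0$, and choose an integer $R$ with $|\psi|\leqslant\psi^*/4$ outside $[-R,R]$. Put $A_\lambda=\{x:|x-x_\lambda|\leqslant R2^{-j}\}$. For large $j$, we have $\Psi_\lambda\leqslant\psi^*/3$ outside $A_\lambda$, and $\Psi_\lambda\geqslant\psi^*/2$ on a set of measure at least $c2^{-j}$. Hence $\int_{A_\lambda}f^\lambda\to1$ as $j\to\infty$.

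Fix $N\geqslant4$ and take the indices $k=2^{j-1}+3Ri$, $1\leqslant i\leqslant N$. The corresponding sets $A_\lambda$ are disjoint. For large $j$ and every density $h$, the data processing inequality and Jensen's inequality give
$$\frac1N\sum_\lambda\Delta(f^\lambda;h)\geqslant\frac1{2N}\sum_\lambda\log\frac1{\int_{A_\lambda}h}-\log2\geqslant\frac12\log N-\log2 .$$
Translation is continuous in $L^1(\mathbb R)$. Under each $f^\lambda$, the law of $Y_1$ therefore converges in total variation to that of $1/2+\epsilon_1$. The minimum of the $N$ densities of the sample thus has integral tending to one. It follows that $R_n\geqslant\frac12\log N-\log2$. As $N$ is arbitrary, $R_n=\infty$.

On the scale (1.1),
$$s-\frac1p=\frac{2\nu}{2\nu+1}\Big(s-\frac1{p_\nu}\Big),$$
which proves (c). Part (b) is Theorem 4.1(i) with $p=q=p_\nu\in(1,2)$, combined with (4.1).

In (a), $g$ is uniformly bounded, so $W_\lambda\asymp1$. Use universal thresholds with $(\bar q,\bar M)=(2,M)$. By (1.1),
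$$\nu(2-p)=p\Big(s+\frac12-\frac1p\Big),\qquad1-\frac p2=\frac{2s}{2s+2\nu+1}.$$
Hence (5.3) with $r=p$ gives $Q\lesssim(\log n/n)^{1-p/2}+2^{-j_1}$, and Proposition 5.2 concludes the proof. □

## A Appendix

Throughout the appendix $1<q<\infty$, and $g_I$ denotes the mean of $g$ over an interval $I$. The first lemma is a local exponential inequality.

**Lemma A.1** *Let $\|g\|_{1/2,2,q}\leqslant M$.*

*(a) For $i\leqslant j$ and integers $N\geqslant1$,*
$$\|P_jg-P_ig\|_\infty\lesssim(j-i)^{1/q'},\qquad\|(P_jg)^{(N)}\|_\infty\lesssim2^{jN},$$
$$|P_jg(x)-P_jg(y)|\lesssim\log(2+2^j|x-y|).$$

*(b) For every $r>0$, $\int(g-P_jg)^2e^{r|g-P_jg|}\lesssim2^{-j}$.*

*(c) If $I$ is a dyadic interval of length $2^{-j}$ and $x\in I$, then $|g_I-P_jg(x)|\lesssim1$, and $\int_Ie^{r|g-g_I|}\lesssim|I|$ for every $r>0$. In particular, $|\int g|\lesssim1$ if $e^g$ is a density.*

*(d) $K_j\star e^g\asymp e^{P_jg}$.*

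PROOF: The first two bounds in (a) follow from (2.1) and Hölder's inequality. For the third, apply them at the largest level $i\leqslant j$ such that $2^i|x-y|\leqslant1$.

We have $\|g-P_lg\|_2^2\lesssim2^{-l}$ for all $l$. For $t\geqslant2$, take $l=j+\lfloor ct^{q'}\rfloor$, with $c$ so small that $\|P_lg-P_jg\|_\infty\leqslant t/2$. Chebyshev's inequality gives
$$|\{|g-P_jg|>t\}|\lesssim2^{-j}2^{-ct^{q'}}.$$
Since $q'>1$, this bounds the part of the integral in (b) where $|g-P_jg|>2$. The $L^2$ estimate bounds the rest.

Parts (a) and (b) give $\int_Ie^{r|g-P_jg(x)|}\lesssim|I|$, which implies (c).

Summing over the dyadic intervals of level $j$, and using (a), (c) and the rapid decay of $\phi$, we get $K_j\star e^{\pm g}\lesssim e^{\pm P_jg}$. The lower bound in (d) follows from $(K_j\star e^g)(K_j\star e^{-g})\geqslant1$. □

The next lemma identifies the extremal height up to a bounded error.

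**Lemma A.2** *Let $p\leqslant2$. The limit (2.2) exists and is positive. If $e^g\in F^{1/p}_{p,q}(M)$, then*
$$\|P_jg\|_\infty\leqslant\kappa j^{1/q'}\Big(\sum_{i<j}\|z_i\|_p^q\Big)^{1/q}+C.$$
*For large $j$, any $M'\in(0,M]$ and either sign, there are a point $x_0\in[3/8,5/8]$ and a density $e^{g_0}$ such that*
$$P_jg_0=g_0,\quad\|g_0\|_{1/p,p,q}=M',\quad\max_i\|z_i(g_0)\|_p\lesssim j^{-1/q},\quad g_0(x_0)=\pm\kappa M'j^{1/q'}+\mathcal O(1).$$

PROOF: The function $H=\Lambda^{q'}$ is $1$-periodic and Lipschitz. The sequence $S_j=\max_x\sum_{i<j}H(2^ix)$ is subadditive. Let $x$ and $y$ attain $S_j$ and $S_l$. There is a point $x'$ with $|x'-x|\leqslant2^{-j}$ and $2^jx'=y$ modulo one. Evaluating at $x'$ gives $S_{j+l}\geqslant S_j+S_l-C$. Fekete's lemma, applied to $S_j$ and to $C-S_j$, shows that the limit exists and that
$$S_j=\kappa^{q'}j+\mathcal O(1).$$
Moreover $\kappa^{q'}\geqslant\int_0^1H>0$. Shifting a maximiser by a multiple of $1/4$ changes only the first two terms of the sum. Hence some $x_0\in[3/8,5/8]$ attains $S_j$ up to $\mathcal O(1)$.

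Let $\Lambda_i(x)=\|(\Psi_\lambda(x))_{|\lambda|=i}\|_{p'}$. The decay of $\psi$ gives $\Lambda_i(x)=\Lambda(2^ix)+\mathcal O(2^{-i})$. The upper bound now follows from Hölder's inequality, applied within each level and then across levels, together with Lemma A.1(c).

For the second assertion, choose coefficients that give equality at $x_0$ in both applications of Hölder's inequality. For $p\leqslant1$, this means one nonzero coefficient per level. Then
$$\|z_i\|_p=M'\Lambda_i(x_0)^{q'-1}\Big(\sum_{l<j}\Lambda_l(x_0)^{q'}\Big)^{-1/q}\lesssim j^{-1/q}.$$
The normalising constant is bounded by Lemma A.1(c). □

The following is a periodic version, for our weights, of the wavelet inequalities for Muckenhoupt weights (Lemarié-Rieusset, 1994). We give a direct proof.

**Lemma A.3** *Let $f=e^g\in F^{1/2}_{2,q}(M)$, let $u\in L^2$, and put $u_\lambda=\langle u,\psi_\lambda\rangle$. Then $\sum W_\lambda u_\lambda^2\lesssim\int fu^2$. The reverse inequality holds if $\int u=0$.*

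PROOF: We begin with the reverse inequality. By Fatou's lemma, we may assume that $u$ is a finite sum of the functions $U_j=\sum_{|\lambda|=j}u_\lambda\psi_\lambda$. Put $V_j^2=\sum_{|\lambda|=j}W_\lambda u_\lambda^2$. By (2.1) and Lemma A.1(a),
$$\|e^{P_jg/2}U_j^{(r)}\|_2\lesssim2^{jr}V_j\quad(r=-1,0,1),\qquad\|e^{P_jg/2}U_j\|_\infty\lesssim2^{j/2}V_j .$$
For $i\leqslant j$, let $l=\lfloor(i+j)/2\rfloor$. Replacing $P_ig$ or $P_jg$ by $P_lg$ in these bounds costs in total a factor at most $E=\exp(C(j-i)^{1/q'})$.

Lemma A.1(b) gives $\|e^{g-P_lg}-1\|_2\lesssim2^{-l/2}$, and so
$$\Big|\int(e^g-e^{P_lg})U_iU_j\Big|\lesssim E\,2^{(i-l)/2}V_iV_j .$$
An integration by parts gives
$$\Big|\int e^{P_lg}U_iU_j\Big|=\Big|\int e^{P_lg}\big((P_lg)'U_i+U_i'\big)U_j^{(-1)}\Big|\lesssim E\,2^{l-j}V_iV_j .$$
Thus $|\int fU_iU_j|\lesssim2^{-(j-i)/5}V_iV_j$. Summing over $i$ and $j$ yields $\int fu^2\lesssim\sum V_j^2$.

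This argument also applies to $-g$. For general $u$, put $w=\sum W_\lambda u_\lambda\psi_\lambda$, where the sum is over any finite set of indices. Over the same set,
$$\sum W_\lambda u_\lambda^2=\int uw\leqslant\Big(\int fu^2\int\frac{w^2}f\Big)^{1/2}\lesssim\Big(\int fu^2\Big)^{1/2}\Big(\sum W_\lambda u_\lambda^2\Big)^{1/2}.$$
This proves the first inequality. □

The next lemma takes the place of a bound on the supremum norm. Its proof is a stopping argument in the manner of John and Nirenberg (1961).

**Lemma A.4** *Let $f=e^g\in F^{1/2}_{2,q}(M)$, and suppose that $\|v\|_{1/2,2,q}+|\int v|\lesssim1$. Then*
$$\int fv^2e^{|v|}\lesssim\int fv^2e^{-|v|}.$$

PROOF: Put $A=1+|\int v|$, and consider the maximal dyadic intervals $I$ with $|v_I|>A$. Outside their union, $|v|\leqslant A$ almost everywhere, so the two integrands are comparable.

On the parent of such an interval $I$, the mean of $v$ is at most $A$ in absolute value. Lemma A.1(c) then gives $|v_I|\lesssim1$. With the Cauchy-Schwarz inequality, it also gives
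$$\int_If^{\pm1}e^{3|v|}\lesssim|I|e^{\pm g_I}.$$
On the other hand,
$$|I|^2\leqslant\Big(\int_I|v|\Big)^2\leqslant\int_Ifv^2e^{-|v|}\int_If^{-1}e^{|v|}.$$
Therefore
$$\int_Ifv^2e^{-|v|}\gtrsim|I|e^{g_I}\gtrsim\int_Ifv^2e^{|v|}.$$
Summing over $I$ completes the proof. □

The last lemma shows that the peaks and valleys of $f$ do not survive the convolution.

**Lemma A.5** *Let $f\in F^{1/2}_{2,q}(M)$. If $G$ is a law on the circle with Fourier coefficients $|G_\ell|\lesssim(1+|\ell|)^{-\nu}$, where $\nu>0$, then $f\star G\asymp1$.*

*Under Assumption 1.1, there is a constant $C_0$ with the following property. Let $u$ be a real trigonometric polynomial of degree at most $2^{j+1}$, and let $\hat u$ be the average of $\mathcal Du(Y_i)$ over either half of the sample. Then, for all $x>0$,*
$$\mathbb P\Big(\Big|\hat u-\int uf\Big|>C_0\|u\|_22^{j\nu}\big(\sqrt{x/n}+2^{j/2}x/n\big)\Big)\leqslant2e^{-x}.$$

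PROOF: Choose $r>2$ with $1/2-1/r<\nu$. By (2.1),
$$\|g(\cdot+h)-g\|_r\lesssim\sum_j\min(1,2^jh)2^{-j/r}\lesssim h^{1/r}.$$
By Lemma A.1(c), $f$ is bounded in $L^t$ for every finite $t$. Hölder's inequality then gives $\|f(\cdot+h)-f\|_2\lesssim h^{1/r}$. Taking $h=2^{-i-2}$ and using Parseval's identity and the Cauchy-Schwarz inequality, we find
$$\sum_{2^i\leqslant|\ell|<2^{i+1}}|f_\ell|\lesssim2^{i(1/2-1/r)}.$$
Thus $\sum|f_\ell G_\ell|\lesssim1$, and $f\star G\lesssim1$. The same argument applies to $1/f$. The lower bound follows from $(f\star G)((1/f)\star G)\geqslant1$.

The density of $Y_1\bmod1$ is therefore bounded, which gives $\operatorname{Var}\mathcal Du(Y_1)\lesssim2^{2j\nu}\|u\|_2^2$. We also have $\|\mathcal Du\|_\infty\lesssim2^{j(\nu+1/2)}\|u\|_2$. Bernstein's inequality completes the proof. □
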